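\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Er}{E_{\rm row}}
\newcommand{\Ec}{E_{\rm col}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\title{Dimension-Free Error Bounds for CUR Decompositions\\ in the Entrywise $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any rank $k$ approximation of a matrix can be converted into a CUR decomposition with $k$ columns and $k$ rows while increasing the entrywise $\ell_p$ error by a factor $O(k^{\max\{1/p,\,1-1/p\}})$. This is the order previously known for selecting columns alone, and it is optimal for $p\ge2$. In the Chebyshev norm the best possible factor is exactly $2k+1$, where the earlier bound was $(k+1)^2$. With $2k$ columns and rows and a middle factor of rank at most $k$, the factor drops to $O(k^{|1/2-1/p|})$, which is optimal for every $p\in[1,\infty]$. The proofs show that, for a suitable middle factor, the losses from selecting columns and selecting rows add instead of multiplying.
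\end{abstract}

\section{Introduction}

Suppose that a matrix $A\in\mathbb C^{m\times n}$ is close to a matrix $Z$ of rank $k$, so that $A=Z+E$ with $E$ small. It is often desirable to replace $Z$ by a \emph{CUR decomposition}
\begin{equation}
\begin{array}{ccccc}
A&\approx&C&U&R,\\
m\times n&&m\times r&r\times r&r\times n
\end{array}
\end{equation}
whose outer factors are actual columns and rows of $A$, and are therefore sparse or non-negative whenever $A$ is. The question is how much accuracy the replacement costs. The most economical case is $r=k$.

Voronin and Martinsson \cite{VM} answer this question when $Z$ is an interpolative decomposition (ID) built on the columns $C$. They select $k$ rows through an ID of $C^*$, with expansion coefficients $T$, and prove that
\begin{equation}\label{eq:VM}
\|A-CUR\|\le(2+\|T\|)\,\|E\|.
\end{equation}
The entries of $T$ can be kept below $1+\nu$ in modulus, for any $\nu>0$, which makes the factor $O(\sqrt{km})$. It comes on top of the loss already incurred in selecting the columns. For the Frobenius norm, much more is now known. Cortinovis and Kressner \cite{CK} obtain the factor $\sqrt{2k+2}$ relative to the best rank $k$ approximation, and Boutsidis and Woodruff \cite{BW} obtain $1+\varepsilon$ with $r=O(k/\varepsilon)$. Such results rest on orthogonal projections, which bound the CUR error by the \emph{sum} of a column error and a row error, as in \cite[Lemma 3.1]{VM}.

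This tool is missing for the other entrywise norms $\|B\|_p=(\sum_{i,j}|B(i,j)|^p)^{1/p}$. They include the outlier-robust case $p=1$, and the Chebyshev norm $p=\infty$, in which skeleton approximations are traditionally measured. In the Chebyshev norm, Schneider \cite{Sch} and Goreinov and Tyrtyshnikov \cite{GT} proved the factor $(k+1)^2$ for $r=k$. Osinsky and Zamarashkin \cite{OZ} proved $(r+1)^2/(r-k+1)$, whose minimum is $4k$ at $r=2k-1$. Ullrich \cite{Ull} recently established the same factors relative to a smaller benchmark, the Hilbert numbers. He also showed that $(k+1)^2$ cannot be reduced below $k^2-1$ when $U$ is the inverse of the intersection of $C$ and $R$.

For general $p$, most work concerns columns alone. Improving on \cite{CGK}, Dan et al.\ \cite{Dan} showed that $k$ columns achieve the factor $(k+1)^{\max\{1/p,1-1/p\}}$. Repeating their argument for the rows gives a CUR decomposition with the square of this factor. With more columns, by logarithmic factors, the one-sided loss can be reduced to about $k^{|1/2-1/p|}$ \cite{MW,WY}. For $p=1$, Song, Woodruff and Zhong \cite{SWZ} compute a CUR decomposition with $r=O(k\log k)$ and factor $\operatorname{poly}(k)\log n$.

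The present paper extends \eqref{eq:VM} to an arbitrary rank $k$ matrix $Z$ and to every entrywise norm, with factors that do not involve $m$ or $n$ and that avoid the squaring. Table \ref{tab} lists them. To our knowledge the upper bounds are new for every $p\ne2$. We do not improve the best known bounds in the Frobenius or the spectral norm. Section \ref{sec:cheb} treats the Chebyshev norm, where $U$ is given by a formula. Section \ref{sec:lp} treats finite $p$ by a duality argument. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:alg} discusses algorithms.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccc}
\hline
norm&$r$&earlier factor&this paper&lower bound\\
\hline
$p=\infty$&$k$&$(k+1)^2$&$2k+1$&$2k+1$\\
$p=\infty$&$2k-1$&$4k$&$1+2\sqrt{2k-1}$&$\Omega(\sqrt k)$\\
$2<p<\infty$&$k$&$(k+1)^{2-2/p}$&$1+(2k)^{1-1/p}$&$(k+1)^{1-1/p}$\\
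$1\le p<2$&$k$&$(k+1)^{2/p}$&$1+2\sqrt2\,k^{1/p}$&$\Omega(k^{\max\{1-1/p,\,1/p-1/2\}})$\\
$1\le p<\infty$&$2k$&see text&$O(k^{|1/2-1/p|})$&$\Omega(k^{|1/2-1/p|})$\\
\hline
\end{tabular}
\caption{Worst-case ratio of the best CUR error with $r$ columns and rows to the best rank $k$ error.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $B(I,J)$, $B(I,:)$ and $B(:,J)$ for submatrices. The entrywise norm of a matrix or vector is $\|\cdot\|_p$, so that $\|\cdot\|_2$ is the Frobenius norm. The spectral norm is $\|\cdot\|$, and the Schatten norm $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. Throughout,
\[
\frac1p+\frac1{p'}=1,\qquad \delta=\frac12-\frac1p .
\]
For a non-negative vector $a$, we let $D_a$ be the diagonal matrix with diagonal $a$. We use the convention $0^z=0$ for all $z\in\mathbb C$. The array $B\pw z$ is obtained from $B$ by replacing each nonzero entry $x$ by $(x/|x|)\,|x|^z$. Finally,
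\[
\col_p(X)=\Bigl(\sum_j\|X(:,j)\|_2^p\Bigr)^{1/p}.
\]

\subsection{Skeletons of a low rank approximation}\label{sec:skel}

We fix a splitting
\begin{equation}\label{eq:split}
A=Z+E,\qquad Z=FG^*,\qquad F\in\mathbb C^{m\times k},\quad G\in\mathbb C^{n\times k},\quad \operatorname{rank}Z=k\ge1.
\end{equation}
If $E=0$ then $A$ has an exact CUR decomposition with $r=k$, so we assume $E\neq0$. Let $I$ and $J$ be index sets for which $F(I,:)$ and $G(J,:)$ have left inverses $L_1$ and $L_2$. Set
\[
C=A(:,J),\qquad R=A(I,:),\qquad W=FL_1,\qquad V=GL_2 .
\]
Then $Z=WZ(I,:)=Z(:,J)V^*=WZ(I,J)V^*$, and hence
\begin{equation}\label{eq:errs}
\Er:=WR-Z=WE(I,:),\qquad \Ec:=CV^*-Z=E(:,J)V^*.
\end{equation}

\subsection{Complex interpolation}

For a finite family of matrices $H=(H_t)$, let $\|H\|_{\ell_u(S_q)}$ be the $\ell_u$ norm of the numbers $\|H_t\|_{S_q}$. These norms form a complex interpolation scale; see \cite[Ch.~5]{BL} and \cite{PX}. Explicitly, suppose that the entries of $H(z)$ are entire functions, bounded on $0\le\re z\le1$. Suppose also that $\|H(z)\|_{\ell_{u_j}(S_{q_j})}\le M_j$ on the line $\re z=j$ for $j=0,1$, where $u_j,q_j\in[1,\infty]$. Then for $0\le\theta\le1$,
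\begin{equation}\label{eq:interp}
\|H(\theta)\|_{\ell_u(S_q)}\le M_0^{1-\theta}M_1^\theta,\qquad
\frac1u=\frac{1-\theta}{u_0}+\frac\theta{u_1},\quad
\frac1q=\frac{1-\theta}{q_0}+\frac\theta{q_1}.
\end{equation}
In our applications the entries are linear combinations of functions $t^z$ with $t>0$, so they are entire and bounded on the strip.

\subsection{Sparsification}

The next lemma is the spectral-Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail \cite{BDM}, which is based on the barrier method of \cite{BSS}. We include the argument because we need it for complex matrices.

\begin{lemma}\label{lem:bss}
Let $Q\in\mathbb C^{m\times k}$ have orthonormal columns, let $c\in\mathbb R^m$ be a probability vector, let $r>k$, and set $\eta=\sqrt{k/r}$. There is a vector $s\ge0$ with at most $r$ nonzero entries such that $\sum_is_ic_i\le1$ and $Q^*D_sQ\succeq(1-\eta)^2\,\Id$.
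\end{lemma}

\begin{proof}
Let $q_i=Q(i,:)^*$. We maintain a matrix $B=Q^*D_sQ$ and a number $\lambda$ such that $B\succ\lambda\Id$ and $\tr(B-\lambda\Id)^{-1}=\eta$, starting from $s=0$ and $\lambda=-\sqrt{kr}$. Since $\eta<1$, the eigenvalues $x_j$ of $B-(\lambda+1)\Id$ are positive. Let $N$ be the inverse of this matrix, and set
\[
d=\tr N-\eta=\sum_j\frac1{x_j(x_j+1)},\qquad h_i=\frac{q_i^*N^2q_i}{d}-q_i^*Nq_i .
\]
By Cauchy--Schwarz, $d^2\le\eta\sum_jx_j^{-2}(x_j+1)^{-1}\le\tr N^2-d$. Therefore $\sum_ih_i\ge1-\eta$, and some $i$ has $h_i>0$ and $h_i\ge(1-\eta)c_i$. Increase $s_i$ by $1/h_i$ and $\lambda$ by $1$. By the Sherman--Morrison formula, the trace is again $\tr N-d=\eta$. After $r$ steps, $B\succeq r(1-\eta)\Id$ and $\sum_is_ic_i\le r/(1-\eta)$. Now multiply $s$ by $(1-\eta)/r$.
\end{proof}

\section{The CUR decomposition in the Chebyshev norm}\label{sec:cheb}

Let $M=Z(I,J)$, and consider the square case. The choice $U=A(I,J)^{-1}$ produces, to first order in $E$, an error term $WE(I,J)V^*$. This term contains both interpolation matrices, and it is responsible for the factor $k^2$. The choice $U=M^{-1}$ avoids it, but produces the term $E(:,J)M^{-1}E(I,:)$, which is large when $M$ has small singular values. We therefore regularize:
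\begin{equation}\label{eq:U}
U_\tau=M^*(MM^*+\tau^2\,\Id)^{-1},\qquad\tau>0 .
\end{equation}
This matrix has rank $k$. The idea of regularizing the inverse of the core goes back to Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ}, who used a truncated pseudoinverse to prove spectral norm bounds. The smooth version \eqref{eq:U} satisfies an estimate for each pair of test vectors, with constant one.

\begin{lemma}\label{lem:pointwise}
In the setting of Section \ref{sec:skel}, for all $x\in\mathbb C^m$ and $y\in\mathbb C^n$,
\[
|x^*(CU_\tau R-Z)y|\le
\Bigl(\tau\|W^*x\|_2^2+\frac{\|E(:,J)^*x\|_2^2}{\tau}\Bigr)^{1/2}
\Bigl(\tau\|V^*y\|_2^2+\frac{\|E(I,:)y\|_2^2}{\tau}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $C=WM+E(:,J)$, $R=MV^*+E(I,:)$ and $Z=WMV^*$, we have
\[
CU_\tau R-Z=
\begin{bmatrix}\tau^{1/2}W&\tau^{-1/2}E(:,J)\end{bmatrix}K
\begin{bmatrix}\tau^{1/2}V^*\\ \tau^{-1/2}E(I,:)\end{bmatrix},\quad
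K=\begin{bmatrix}(MU_\tau M-M)/\tau&MU_\tau\\U_\tau M&\tau U_\tau\end{bmatrix}.
\]
In bases of singular vectors of $M$, the matrix $K$ is the direct sum of a zero block and one block
\[
\frac{\sigma}{\sigma^2+\tau^2}\begin{bmatrix}-\tau&\sigma\\ \sigma&\tau\end{bmatrix}
\]
for each nonzero singular value $\sigma$ of $M$. This block has spectral norm $\sigma/\sqrt{\sigma^2+\tau^2}$, so $\|K\|\le1$.
\end{proof}

Suppose that $|I|,|J|\le r$, that $\|E\|_\infty\le\varepsilon$, and that all rows of $W$ and $V$ have Euclidean norm at most $\kappa$. Taking coordinate vectors for $x$ and $y$, we find
\begin{equation}\label{eq:kappa}
\|A-CU_\tau R\|_\infty\le\varepsilon+\tau\kappa^2+\frac{r\varepsilon^2}\tau=(1+2\kappa\sqrt r)\,\varepsilon
\qquad\text{for }\tau=\frac{\varepsilon\sqrt r}\kappa .
\end{equation}
It remains to make $\kappa$ small. For this we use the known estimate for rectangular submatrices of maximal volume \cite{MO,OZ}.

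\begin{theorem}\label{thm:cheb}
Let $A=Z+E$ with $\operatorname{rank}Z=k$, and let $k\le r\le2k-1$. Then $A$ has a CUR decomposition with at most $r$ columns and $r$ rows, and $\operatorname{rank}U\le k$, such that
\[
\|A-CUR\|_\infty\le\Bigl(1+2\sqrt{\frac{kr}{r-k+1}}\,\Bigr)\|E\|_\infty .
\]
In particular, $k$ columns and $k$ rows suffice for $\|A-CUR\|_\infty\le(2k+1)\|E\|_\infty$.
\end{theorem}

\begin{proof}
Write $v(I)=\det(F(I,:)^*F(I,:))$. Choose $I$ to maximize $v$ among sets of size $\min\{r,m\}$, and take $L_1=F(I,:)^\dagger$. Then $W(I,:)$ is an orthogonal projector, so its rows have norm at most $1$. For $i\notin I$ and $I'=I\cup\{i\}$, we have $v(I')=(1+\|W(i,:)\|_2^2)\,v(I)$. The Cauchy--Binet formula gives
\[
(r+1-k)\,v(I')=\sum_{l\in I'}v(I'\setminus\{l\})\le(r+1)\,v(I).
\]
Thus every row of $W$ has squared norm at most $\kappa^2:=k/(r-k+1)$, since this number is at least $1$. Choose $J$ from $G$ in the same way and apply \eqref{eq:kappa}.
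\end{proof}

\begin{remark}
Lemma \ref{lem:pointwise} also contains a spectral norm bound. Maximizing over unit vectors and then taking the infimum over $\tau$ gives
\[
\min_U\|A-CUR\|\le\|E\|+\|W\|\,\|E(I,:)\|+\|V\|\,\|E(:,J)\| .
\]
In the setting of \cite{VM}, $E(:,J)=0$ and $\|W\|\le1+\|T\|$, and we recover the factor in \eqref{eq:VM}.
\end{remark}

\section{The CUR decomposition in the $\ell_p$ norms}\label{sec:lp}

Let $1\le p<\infty$. One could try to combine a column approximation and a row approximation by projecting onto the range of $C$. However, the best projection onto a $k$-dimensional subspace of $\ell_p$ can have norm of order $k^{|\delta|}$. To avoid this loss, we measure $\Er$ and $\Ec$ by the quantity
\begin{equation}
\gamma_p(B)=
\begin{cases}
\displaystyle\inf_{a,b>0}\ \|D_a^\delta BD_b^\delta\|_2,&1\le p\le2,\\[2mm]
\displaystyle\max_{a,b\ge0}\ \|D_a^\delta BD_b^\delta\|_{S_{p'}},&2<p<\infty,
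\end{cases}
\end{equation}
where $a\in\mathbb R^m$ and $b\in\mathbb R^n$ range over probability vectors. Note that $\gamma_p(B^*)=\gamma_p(B)$. At $p=\infty$, the second expression is the weighted trace norm formula for the norm of factorization through Hilbert space; see \cite{LSS}.

We first prove that errors measured by $\gamma_p$ can be combined at the cost of the constant
\[
c_p=2^{2/p-1/2}\quad(p\le2),\qquad c_p=2^{1-1/p}\quad(p\ge2),
\]
which never exceeds $2\sqrt2$. We then prove that rows can be selected so that $\gamma_p(\Er)$ obeys bounds of the order previously known for $\|\Er\|_p$.

\subsection{The middle factor}

\begin{lemma}\label{lem:middle}
In the setting of Section \ref{sec:skel}, there is a matrix $U$ of rank at most $k$ such that
\[
\|Z-CUR\|_p\le c_p\max\{\gamma_p(\Ec),\gamma_p(\Er)\}.
\]
\end{lemma}

\begin{proof}
Set $C_0=CL_2^*$ and $R_0=L_1R$. By \eqref{eq:errs}, $Z=C_0G^*-\Ec=FR_0-\Er$. We take $U=L_2^*YL_1$ with $Y\in\mathbb C^{k\times k}$, so the task is to bound
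\[
d=\min_Y\|Z-C_0YR_0\|_p .
\]
Given weights $a$ and $b$, write $\widehat B=D_a^\delta BD_b^\delta$. Let $P_1$ and $P_2$ be the orthogonal projectors onto the column space of $D_a^\delta C_0$ and the row space of $R_0D_b^\delta$. The matrix $Y_{a,b}=(D_a^\delta C_0)^\dagger\widehat Z(R_0D_b^\delta)^\dagger$ satisfies
\[
D_a^\delta(Z-C_0Y_{a,b}R_0)D_b^\delta=\widehat Z-P_1\widehat ZP_2
=-(\Id-P_1)\widehat E_{\rm col}-P_1\widehat E_{\rm row}(\Id-P_2).
\]
The last two terms have orthogonal column spaces. For positive semidefinite $B_1,B_2$ and $0<t\le1$, one has $\tr(B_1+B_2)^t\le\tr B_1^t+\tr B_2^t$ \cite{McC}. With $t=q/2$ this gives
\begin{equation}\label{eq:weighted}
\|D_a^\delta(Z-C_0Y_{a,b}R_0)D_b^\delta\|_{S_q}^q\le\|\widehat E_{\rm col}\|_{S_q}^q+\|\widehat E_{\rm row}\|_{S_q}^q,\qquad1\le q\le2 .
\end{equation}

\emph{The case $p\le2$.} For positive probability vectors $a,b$ and any $B$, Jensen's inequality gives
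\[
\|B\|_p^p=\sum_{i,j}a_ib_j\bigl(|B(i,j)|^2(a_ib_j)^{-2/p}\bigr)^{p/2}\le\|\widehat B\|_2^p .
\]
Take pairs of weights that nearly attain $\gamma_p(\Ec)$ and $\gamma_p(\Er)$, and let $(a,b)$ be their average. Since $\delta\le0$, passing from either pair to the average increases the weighted Frobenius norm by at most $2^{-2\delta}$. The claim follows from \eqref{eq:weighted} with $q=2$, because $2^{1/2-2\delta}=c_p$.

\emph{The case $p>2$.} Here the weights come from the dual problem. We may assume $d>0$. By the Hahn--Banach theorem there is a matrix $\Lambda$ with $\|\Lambda\|_{p'}=1$ such that
\begin{equation}\label{eq:dual}
\tr\bigl(\Lambda^*(Z-C_0YR_0)\bigr)=d\qquad\text{for every }Y.
\end{equation}
The numbers $\mu_{ij}=|\Lambda(i,j)|^{p'}$ sum to one. Let $a$ and $b$ be their row and column sums, and set
\[
H(z)=D_a^{-z/2}\,\Lambda\pw{p'(1+z)/2}\,D_b^{-z/2}.
\]
On $\re z=0$ we have $\|H(z)\|_2=1$. On $\re z=1$, the nonzero entries of $H(z)$ have modulus $\mu_{ij}/\sqrt{a_ib_j}$, so Cauchy--Schwarz gives
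\[
|x^*H(z)y|^2\le\sum_{\mu_{ij}>0}\frac{\mu_{ij}|x_i|^2}{a_i}\sum_{\mu_{ij}>0}\frac{\mu_{ij}|y_j|^2}{b_j}\le\|x\|_2^2\|y\|_2^2 .
\]
Thus $\|H(z)\|\le1$ on that line. With $\theta=2\delta$, inequality \eqref{eq:interp} yields $\|H(\theta)\|_{S_p}\le1$. Moreover $\Lambda=D_a^\delta H(\theta)D_b^\delta$, since $p'(1+\theta)/2=1$. Insert $Y=Y_{a,b}$ in \eqref{eq:dual}, and use H\"older's inequality for Schatten norms followed by \eqref{eq:weighted}:
\[
d\le\|D_a^\delta(Z-C_0Y_{a,b}R_0)D_b^\delta\|_{S_{p'}}\le\bigl(\gamma_p(\Ec)^{p'}+\gamma_p(\Er)^{p'}\bigr)^{1/p'}.
\]
This proves the claim, because $2^{1/p'}=c_p$.
\end{proof}

\subsection{Selecting exactly $k$ rows}

We average over index sets with determinantal weights and interpolate between endpoint estimates. This strategy is due to Dan et al.\ \cite{Dan}, who used the scalar Riesz--Thorin theorem to bound the $\ell_p$ error. We need a matrix-valued version.

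Let $\psi$ be an alternating function on $\{1,\dots,m\}^k$, and let $\|\psi\|_q$ be its $\ell_q$ norm over increasing tuples. For $I=(i_1,\dots,i_k)$ and a matrix $B$ with $m$ rows, define a matrix $\mathcal T_I(\psi,B)$ of the same size as $B$ by
\[
\mathcal T_I(\psi,B)(i,j)=\sum_{l=1}^k\psi(i_1,\dots,i_{l-1},i,i_{l+1},\dots,i_k)\,B(i_l,j).
\]
If $\psi(I)=\det F(I,:)$, then Cramer's rule shows that
\begin{equation}\label{eq:cramer}
\mathcal T_I(\psi,B)=\psi(I)\,FF(I,:)^{-1}B(I,:)\qquad\text{whenever }\psi(I)\ne0 .
\end{equation}
Sums over $I$ run over increasing tuples unless stated otherwise.

\begin{lemma}\label{lem:ends}
For every alternating $\psi$, every $B$, and all probability vectors $a,b$,
\begin{align}
\sum_I\|\mathcal T_I(\psi,B)\|_2^2&\le k\,\|\psi\|_2^2\,\|B\|_2^2,\label{eq:end2}\\
\|D_a^{1/2}\mathcal T_I(\psi,B)D_b^{1/2}\|_{S_1}&\le k\,\|\psi\|_\infty\|B\|_\infty .\label{eq:endinf}
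\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:end2} it suffices to treat a single column $e$. Since $\mathcal T_I$ is alternating in $I$, summing over all tuples multiplies the left side by $k!$. Expand the square of the sum over $l$. Each of the $k$ diagonal terms contributes $k!\,\|\psi\|_2^2\|e\|_2^2$. With $I''=(i_3,\dots,i_k)$, the cross term for positions $1$ and $2$ is
\[
\sum_{i,i_1,i_2,I''}\psi(i,i_2,I'')\,e_{i_1}\,\overline{\psi(i_1,i,I'')\,e_{i_2}}
=-\sum_{i,I''}\Bigl|\sum_h\psi(i,h,I'')\,\overline{e_h}\Bigr|^2\le0 .
\]
The other cross terms have the same value by symmetry, which proves \eqref{eq:end2}. The matrix in \eqref{eq:endinf} is a sum of $k$ outer products $xy^*$ with $\|x\|_2\le\|\psi\|_\infty$ and $\|y\|_2\le\|B\|_\infty$, which proves the second bound.
\end{proof}

For $p\le2$ we use the following normalization, both here and in Section \ref{sec:over}. Fix $\varepsilon>\|E\|_p$, and choose a positive probability vector $a$ such that
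\begin{equation}\label{eq:a}
\|E(i,:)\|_p^p\le\varepsilon^pa_i\qquad\text{for all }i .
\end{equation}
The factorization $Z=FG^*$ may be changed by any invertible $k\times k$ matrix, so we may assume that $Q=D_a^\delta F$ has orthonormal columns. For any $X\in\mathbb C^{k\times n}$ we then have $\|D_a^\delta FXD_b^\delta\|_2^2=\sum_jb_j^{1-2/p}\|X(:,j)\|_2^2$. Letting $b_j$ tend to $\|X(:,j)\|_2^p/\col_p(X)^p$ gives
\begin{equation}\label{eq:gcol}
\gamma_p(FX)\le\col_p(X).
\end{equation}

\begin{lemma}\label{lem:select}
There is a set $I$ of $k$ rows with $F(I,:)$ invertible and
\[
\gamma_p\bigl(FF(I,:)^{-1}E(I,:)\bigr)\le k^{1/2+|\delta|}\,\|E\|_p .
\]
\end{lemma}

\begin{proof}
Write $X_I=F(I,:)^{-1}E(I,:)$. The product $FX_I$ does not depend on the choice of basis for the range of $F$.

\emph{The case $p>2$.} Let $\psi(I)=\det F(I,:)$, and scale so that $\|\psi\|_p=\|E\|_p=1$. For each $I$, let $a_I,b_I$ attain the maximum that defines $\gamma_p(\mathcal T_I(\psi,E))$. Set
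\[
H_I(z)=D_{a_I}^{z/2}\;\mathcal T_I\bigl(\psi\pw{p(1-z)/2},E\pw{p(1-z)/2}\bigr)\,D_{b_I}^{z/2}.
\]
The first argument of $\mathcal T_I$ is alternating for every $z$. On $\re z=0$ both arguments have $\ell_2$ norm one, so $\|H(z)\|_{\ell_2(S_2)}\le\sqrt k$ by \eqref{eq:end2}. On $\re z=1$ both have $\ell_\infty$ norm one, so $\|H(z)\|_{\ell_\infty(S_1)}\le k$ by \eqref{eq:endinf}. At $\theta=2\delta$ the arguments are $\psi$ and $E$, and \eqref{eq:interp} gives $\|H(\theta)\|_{\ell_p(S_{p'})}\le k^{1-1/p}$. By \eqref{eq:cramer},
\[
\sum_{\psi(I)\ne0}|\psi(I)|^p\,\gamma_p(FX_I)^p\le k^{p-1}.
\]
The weights $|\psi(I)|^p$ sum to one, so some $I$ satisfies the claim.

\emph{The case $p\le2$.} Take $\varepsilon$, $a$ and $Q$ as above. The numbers $\pi_I=|\det Q(I,:)|^2$ sum to one, and we consider only sets with $\pi_I>0$. Applying \eqref{eq:cramer} and \eqref{eq:end2} to $Q$ gives
\begin{equation}\label{eq:vol}
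\sum_I\pi_I\,\|Q(I,:)^{-1}B(I,:)\|_2^2\le k\,\|B\|_2^2\qquad\text{for every }B.
\end{equation}
The rows of $E_0=\varepsilon^{-1}D_a^{-1/p}E$ have $\ell_p$ norm at most one. Define a family of column vectors by
\[
H_{I,j}(z)=\pi_I^{1-z/2}\,Q(I,:)^{-1}B_z(I,j),\qquad B_z=D_a^{1/2}E_0\pw{p(1-z/2)} .
\]
On $\re z=1$ we have $\|B_z\|_2\le1$, so $\|H(z)\|_{\ell_2(S_2)}\le\sqrt k$ by \eqref{eq:vol}. On $\re z=0$, row $i$ of $B_z$ has $\ell_1$ norm at most $\sqrt{a_i}$. Let $g_{I,l}$ be column $l$ of $Q(I,:)^{-1}$. The triangle inequality, Cauchy--Schwarz, and \eqref{eq:vol} with $B=D_a^{1/2}$ give
\[
\|H(z)\|_{\ell_1(S_2)}\le\sum_I\pi_I\sum_{l=1}^k\sqrt{a_{i_l}}\,\|g_{I,l}\|_2
\le\sqrt k\,\Bigl(\sum_I\pi_I\sum_{l=1}^ka_{i_l}\|g_{I,l}\|_2^2\Bigr)^{1/2}\le k .
\]
At $\theta=2-2/p$ we have $H_{I,j}(\theta)=\varepsilon^{-1}\pi_I^{1/p}X_I(:,j)$, and \eqref{eq:interp} gives $\|H(\theta)\|_{\ell_p(S_2)}\le k^{1/p}$. Together with \eqref{eq:gcol}, this shows that
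\begin{equation}\label{eq:avg}
\sum_I\pi_I\,\gamma_p(FX_I)^p\le k\,\varepsilon^p .
\end{equation}
Hence $\min_I\gamma_p(FX_I)\le k^{1/p}\varepsilon$. Now let $\varepsilon$ decrease to $\|E\|_p$.
\end{proof}

\subsection{Selecting more than $k$ rows}\label{sec:over}

With oversampling, Lemma \ref{lem:bss} takes the place of determinantal averaging. For $p>2$ we combine it with Lewis weights \cite{Lew}, which Woodruff and Yasuda \cite{WY} used for the one-sided problem.

\begin{lemma}\label{lem:over}
Let $r>k$ and $\varepsilon>\|E\|_p$. There are a set $I$ of at most $r$ rows and a left inverse $L_1$ of $F(I,:)$ such that
\[
\gamma_p\bigl(FL_1E(I,:)\bigr)\le\frac{r^{|\delta|}}{1-\sqrt{k/r}}\;\varepsilon .
\]
\end{lemma}

\begin{proof}
We first choose weights $w\ge0$ and a basis $F$ such that $Q=D_w^\delta F$ has orthonormal columns and \eqref{eq:gcol} holds. For $p\le2$, take $w=a$ from \eqref{eq:a}.

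For $p>2$, replace $F$ by $FB$, where $B\in\mathbb C^{k\times k}$ maximizes $|\det B|$ subject to $\sum_i\|F(i,:)B\|_2^p\le k$. Then set $w_i=\|F(i,:)\|_2^p$, so that $\sum_iw_i=k$. The Lagrange condition says that $F^*D_w^{2\delta}F$ is a multiple of the identity. Its trace is $k$, so $Q$ has orthonormal columns. To verify \eqref{eq:gcol}, write $F=D_w^{1/p}\Phi$, where each row of $\Phi$ is a unit vector or zero, and let $a,b$ be any probability vectors. The matrix $D_a^{z/2}D_w^{(1-z)/2}\Phi$ has spectral norm at most one on $\re z=0$, because $D_w^{1/2}\Phi=Q$. It has Frobenius norm at most one on $\re z=1$. Thus \eqref{eq:interp} at $\theta=2\delta$ gives $\|D_a^\delta F\|_{S_{1/\delta}}\le1$. Since $1/p'=\delta+1/2$, two applications of H\"older's inequality give
\[
\|D_a^\delta FXD_b^\delta\|_{S_{p'}}\le\|XD_b^\delta\|_2\le\col_p(X),
\]
which is \eqref{eq:gcol}.

Next apply Lemma \ref{lem:bss} to $Q$ and the probability vector
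\[
c_i=w_i\quad(p\le2),\qquad
c_i=\Bigl(1-\frac2p\Bigr)\frac{w_i}k+\frac2p\,\frac{\|E(i,:)\|_p^p}{\|E\|_p^p}\quad(p>2).
\]
Let $I$ be the support of $s$. The matrix $(D_s^{1/2}Q)^\dagger D_s^{1/2}D_w^\delta$ is a left inverse of $F$ whose columns outside $I$ vanish. Let $L_1$ consist of its columns in $I$. Then $X=L_1E(I,:)$ satisfies
\[
(1-\eta)^2\,\|X(:,j)\|_2^2\le t_j:=\sum_{i\in I}s_iw_i^{1-2/p}|E(i,j)|^2 .
\]
If $p\le2$, subadditivity and concavity of $x\mapsto x^{p/2}$ give
\[
\sum_jt_j^{p/2}\le\sum_{i\in I}(s_iw_i)^{p/2}\,\frac{\|E(i,:)\|_p^p}{w_i}\le\varepsilon^p\,r^{1-p/2}.
\]
If $p>2$, H\"older's inequality and the weighted arithmetic-geometric mean inequality give
\[
\Bigl(\sum_jt_j^{p/2}\Bigr)^{2/p}\le\Bigl(\sum_is_iw_i\Bigr)^{1-2/p}\Bigl(\sum_is_i\|E(i,:)\|_p^p\Bigr)^{2/p}
\le k^{2\delta}\|E\|_p^2\sum_is_ic_i\le k^{2\delta}\varepsilon^2 .
\]
In both cases $\col_p(X)\le r^{|\delta|}\varepsilon/(1-\eta)$, and \eqref{eq:gcol} completes the proof.
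\end{proof}

\subsection{The error bound}

\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$, and let $A=Z+E$ with $\operatorname{rank}Z=k$.
\begin{enumerate}
\item[(a)] There is a CUR decomposition with $k$ columns and $k$ rows such that
\[
\|A-CUR\|_p\le\bigl(1+c_p\,k^{\max\{1/p,\,1-1/p\}}\bigr)\,\|E\|_p .
\]
\item[(b)] Let $r>k$ and $\varepsilon>\|E\|_p$. There is a CUR decomposition with at most $r$ columns and $r$ rows, and $\operatorname{rank}U\le k$, such that
\[
\|A-CUR\|_p\le\Bigl(1+\frac{c_p\,r^{|1/2-1/p|}}{1-\sqrt{k/r}}\Bigr)\,\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $I$ by applying Lemma \ref{lem:select} to $(F,E)$, and choose $J$ by applying it to $(G,E^*)$. This bounds $\gamma_p(\Er)$ and $\gamma_p(\Ec^*)=\gamma_p(\Ec)$. Now take $U$ from Lemma \ref{lem:middle} and use $\|A-CUR\|_p\le\|E\|_p+\|Z-CUR\|_p$. For (b), use Lemma \ref{lem:over} in place of Lemma \ref{lem:select}.
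\end{proof}

\section{Lower bounds}\label{sec:lower}

The following bounds apply to every choice of columns, rows and middle factor, with no restriction on the rank of $U$. Part (a) uses the columns and the rows together, and shows that the constant $2k+1$ is exact. Parts (b) and (c) are obstructions to selecting rows alone. Part (b) was proved in \cite{Dan} for infinitely many $k$, and bounds similar to (c) appear in \cite{SWZ,MW,WY} for $p<2$ and $p=\infty$.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $p=\infty$, $r=k$, and $\beta<2k+1$;
\item[(b)] $r=k$ and $\beta<(k+1)^{1-1/p}$;
\item[(c)] $k$ is an odd prime, $k\le r\le k^2/2$, and $\beta<\frac12\sqrt{k/r}\;r^{|\delta|}$.
\end{enumerate}
Then there is a matrix $A=Z+E$ with $\operatorname{rank}Z=k$ such that every CUR decomposition with at most $r$ columns and $r$ rows has $\|A-CUR\|_p>\beta\|E\|_p$.
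\end{theorem}

\begin{proof}
In each case we take $A=\lambda Z_0+E$ with $Z_0$ and $E$ fixed and $\lambda$ large. Suppose, for a contradiction, that along a sequence $\lambda\to\infty$ there are decompositions whose residuals $\Delta=A-CUR$ satisfy $\|\Delta\|_p\le\beta\|E\|_p$. After enlarging the index sets and passing to a subsequence, we may assume that $I$ and $J$ are fixed and have size $r$. In this proof we write $W=CU$ and $V^*=UR$.

(a) Let $f_1,\dots,f_k$ be the coordinate row vectors of length $k$, and let $f_0=-(f_1+\dots+f_k)$. Let $F$ consist of $N$ copies of each $f_t$, and say that an index $i$ has \emph{type} $t$ if $F(i,:)=f_t$. Set $Z_0=FF^*$. Choose $E$ with entries $\pm1$ so that both $E$ and $E^*$ have the following property: on any $k+1$ rows, every sign pattern occurs in some column of each type. A random sign matrix fails with probability at most
\[
2\,\bigl(2(k+1)N\bigr)^{k+1}(k+1)\,(1-2^{-k-1})^N,
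\]
so such an $E$ exists when $N$ is large.

We have $\Delta=\lambda(F-WF(I,:))F^*+E-WE(I,:)$. If $j$ and $j'$ have the same type, then
\begin{equation}\label{eq:diff}
\Delta(:,j)-\Delta(:,j')=E(:,j)-E(:,j')-W\bigl(E(I,j)-E(I,j')\bigr).
\end{equation}
We can choose $j,j'$ so that $E(I,j)$ and $E(I,j')$ differ in just one prescribed position. Hence $W$ stays bounded. Since $\Delta$ is also bounded, it follows that $WF(I,:)\to F$. Therefore $F(I,:)$ is invertible and $W\to FF(I,:)^{-1}$. Thus $I$ misses exactly one type, and $W(i,:)\to(-1,\dots,-1)$ for every $i$ of that type. The same holds for $J$ and $V$.

Choose rows $i_+,i_-$ of the type missed by $I$ such that all entries of $E(i_\pm,J)$ equal $\pm1$. Then choose columns $j_+,j_-$ of the type missed by $J$ such that all entries of $E(I\cup\{i_\pm\},j_\pm)$ equal $\pm1$. In both choices the sign is that of the subscript. By \eqref{eq:diff} and its analogue for rows,
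\begin{align*}
\Delta(i_+,j_+)-\Delta(i_+,j_-)&\to1-E(i_+,j_-)+2k,\\
\Delta(i_+,j_-)-\Delta(i_-,j_-)&\to E(i_+,j_-)+1+2k .
\end{align*}
Adding these gives $4k+2\le2\beta$, a contradiction.

(b) Let $n=k+1$, let $E$ be the $n\times n$ matrix of ones, and let $Z_0=\Id-E/n$. Let $i$ be the row outside $I$, and let $x$ be column $i$ of $A^{-1}$. Then $x\to n^{-2}(1,\dots,1)^*$ and $Rx=0$. Hence $1=(\Delta x)_i\le\|\Delta\|_p\|x\|_{p'}$. In the limit this gives $1\le\beta\,n^{2/p}\,n^{1/p'-2}$, that is, $\beta\ge n^{1-1/p}$, a contradiction.

(c) Consider the $k^2$ unit vectors
\[
k^{-1/2}\bigl(e^{2\pi\mathrm i(sx^2+tx)/k}\bigr)_{x=0}^{k-1},\qquad0\le s,t<k.
\]
By the evaluation of Gauss sums, their pairwise inner products have modulus at most $k^{-1/2}$. Let the rows of $F$ be $2r$ of these vectors, including the orthonormal basis with $s=0$. The matrix $\Gamma=FF^*-\Id$ has zero diagonal and entries of modulus at most $k^{-1/2}$. Set $Z_0=[F\ \ 0]$ and $E=[0\ \ B]$, where $B=\Gamma$ if $p\ge2$ and $B=\Id$ if $p<2$. The first block of $\Delta$ is $\lambda(F-WF(I,:))$, so $WF(I,:)\to F$. For each of the $r$ rows $i\notin I$, it follows that
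\[
W(i,:)\,\Gamma(I,i)=W(i,:)\,F(I,:)\,F(i,:)^*\to1 .
\]
If $p\ge2$, then $r$ diagonal entries of the second block of $\Delta$ tend to $-1$. Since $\|E\|_p\le(2r)^{2/p}k^{-1/2}$, we get $\beta\ge\sqrt k\,(4r)^{-1/p}$. If $p<2$, then row $i$ of $\Delta$ contains $-W(i,:)$, and H\"older's inequality gives $\liminf\|W(i,:)\|_p\ge\sqrt k\,r^{-1/p'}$. Since $\|E\|_p=(2r)^{1/p}$, we get $\beta\ge2^{-1/p}\sqrt k\,r^{-1/p'}$. Either bound contradicts the assumption on $\beta$.
\end{proof}

For arbitrary $k\ge16$ and $k\le r\le2k$, apply (c) with a prime in $(k/2,k]$. The best rank $k$ error of the resulting matrix is at most $\|E\|_p$, so the loss is at least $\frac14r^{|\delta|}$. This accounts for the remaining lower bounds in Table \ref{tab}.

\section{Algorithms and computational costs}\label{sec:alg}

Like \eqref{eq:VM}, our bounds are relative to an initial approximation. We assume here that the factors $F$ and $G$ are available.

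\subsection{A deterministic algorithm for the Chebyshev norm}

Let $\varepsilon\ge\|E\|_\infty$ and $0<\nu\le1$. The following procedure selects the indices by the exchange steps of strong rank-revealing QR \cite{GE}.
\begin{enumerate}
\item Choose $k$ rows $I$ by a column pivoted QR factorization of $F^*$.
\item While $W=FF(I,:)^{-1}$ has an entry with $|W(i,l)|>1+\nu$, replace the $l$th element of $I$ by $i$.
\item Choose $J$ from $G$ in the same way.
\item Return $C=A(:,J)$, $R=A(I,:)$, and the matrix \eqref{eq:U} with $\tau=\varepsilon/(1+\nu)$.
\end{enumerate}
By \eqref{eq:kappa} with $\kappa=(1+\nu)\sqrt k$, the output satisfies
\[
\|A-CUR\|_\infty\le\bigl(1+2(1+\nu)k\bigr)\,\varepsilon .
\]
After Step 1, $|\det F(I,:)|$ is within a factor $k!$ of its maximum \cite{CM}. Each exchange multiplies it by more than $1+\nu$, and changes $W$ by a rank one update. The total cost is therefore $O((m+n)k^2\nu^{-1}\log(2k))$ arithmetic operations.

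\subsection{A randomized algorithm for $p\le2$}

Compute weights satisfying \eqref{eq:a} from the row norms of $E$, and draw $I$ from the distribution $\pi$ in the proof of Lemma \ref{lem:select}. This is a projection determinantal process, which can be sampled in $O(mk^2)$ operations; see \cite{ARP}. Draw $J$ in the same way. Then find $U$ by minimizing $\|A-CUR\|_p$, a convex problem with $k^2$ unknowns. By \eqref{eq:avg} and Lemma \ref{lem:middle}, the expected error is at most $(1+2c_pk^{1/p})\,\varepsilon$.

\begin{remark}
For $2<p<\infty$, the proof of Lemma \ref{lem:select} does not provide a selection rule that runs in time polynomial in $k$. Also, finding the best $Z$ is NP-hard for $p=\infty$ \cite{GS}, whereas the larger factors of \cite{GT,OZ} can be approached in polynomial time from $A$ alone \cite{Ull}. For fixed $k$ and any $p$, our bounds with $r=k$ can be attained without knowing $Z$, by solving the convex problem for $U$ for each of the $\binom mk\binom nk$ pairs of index sets.
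\end{remark}

\section{Conclusions}

In every entrywise $\ell_p$ norm, a CUR decomposition with $k$ columns and $k$ rows attains, up to an absolute constant, the error factor proved in \cite{Dan} for $k$ columns alone. In the Chebyshev norm the worst-case factor is exactly $2k+1$. The quadratic loss of classical skeleton approximation is thus caused by its middle factor, and it disappears when the inverse of the intersection is replaced by the regularized inverse \eqref{eq:U}.

With $2k$ columns and rows, the worst-case factor has order $k^{|1/2-1/p|}$ for all $p$. With exactly $k$ columns and rows, it has order $k^{1-1/p}$ for $p\ge2$. For $p<2$ and exactly $k$ columns and rows, our upper and lower bounds do not match, and we leave the correct order open.

\end{document}
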